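\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A_T}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\EE}{\mathcal E}
\newcommand{\sco}{\mathfrak s}
\newcommand{\err}{\mathsf e}
\newcommand{\rs}{\rho_\star}
\newcommand{\ls}{\lambda_\star}
\newcommand{\ws}{w_\star}

\begin{document}

\title[Existence and Optimality of Projected WFR Equilibria]{Existence and Optimality of Projected Wasserstein-Fisher-Rao Equilibria for Hawkes Background-Intensity Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

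\begin{abstract}
Ba\~nales and Jaramillo estimate the background intensity of a Hawkes process by equilibria of a projected Wasserstein-Fisher-Rao likelihood flow. They prove consistency provided that equilibria exist and that the tangent spaces are rich enough. We construct spline manifolds on which both provisos hold, for every compact class of positive backgrounds and every subcritical ETAS kernel. With probability tending to one, the flow started from a moment estimator converges exponentially fast to an exact equilibrium, and this equilibrium is consistent. Pure transport is included. For backgrounds of Sobolev smoothness $s$ and the usual spatial kernels, the error in $H^\beta(\R^d)$ has the minimax order $T^{-(s-\beta)/(2s+d)}$. Under further moment and tail conditions, local linear functionals are asymptotically normal and efficient. Finally, for Gaussian mixtures, we show that the tangent condition holds only in dimension one, and we prove consistency of the pure Fisher-Rao scheme in every dimension.\\

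\noindent\textsc{Keywords:} Hawkes processes, ETAS models, Wasserstein-Fisher-Rao flows, Galerkin methods, minimax rates, asymptotic efficiency.
\end{abstract}

\maketitle

\section{Introduction}

This paper studies the estimator of the background intensity of a Hawkes process that Ba\~nales and Jaramillo \cite{BJ} derived from the Wasserstein-Fisher-Rao (WFR) geometry. Our aim is to exhibit statistical manifolds on which this estimator exists, is found by the projected dynamics, and has optimal accuracy.

Suppose that events are observed at $x_1,\ldots,x_N\in\R^d$ during $[0,T]$, and let $b_q$ be the excitation received by the $q$-th event. The generalized WFR gradient of the likelihood at a candidate background $\rho$ acts on a test function $v$ by
\begin{align}\label{eq:A}
\langle\A(\rho),v\rangle&=\frac1T\sum_{q=1}^N\frac{L_\rho v(x_q)}{\rho(x_q)+b_q}-\kappa_{FR}\int\rho v\,dx,\\
L_\rho v&=-\kappa_W\nabla\cdot(\rho\nabla v)+\kappa_{FR}\rho v.\nonumber
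\end{align}
An \emph{equilibrium} on a manifold $\M$ is a density $\rho\in\M$ at which this action vanishes on $T_\rho\M$. The main result of \cite{BJ}, Theorem~5.3 there, shows for $\kappa_{FR}>0$ that equilibria in a compact class converge to the true background $\rs$ in $H^\beta\cap L^1$. It assumes that the tangent spaces approximate all test functions and that equilibria exist with probability tending to one. Neither assumption is verified there for any family of manifolds. Convergence of trajectories and convergence rates are also left open.

\subsection{Existing results on background intensity estimation}

For Poisson processes, minimax estimation of a smooth intensity is classical \cite{Kut}. For the ETAS model \cite{Ogata}, the standard non-parametric method is the stochastic declustering of Zhuang, Ogata and Vere-Jones \cite{ZOV}. Miscouridou and Sulem \cite{MS} obtain posterior contraction rates in $L^1$ for spatio-temporal Hawkes processes. They also estimate the kernel, but they observe independent replicates on a bounded window, with a finite-range kernel and a background bounded below. Duverger and Rousseau \cite{DR} develop efficiency theory for multivariate temporal processes. Davis and Kresin \cite{DK} study a fixed number of compensator estimating equations in parametric models with compact memory, and show that these are efficient exactly when they span the score. The same principle underlies our efficiency result, in which the number of equations grows.

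For Gaussian mixtures with independent data, WFR descent was introduced by Yan, Wang and Rigollet \cite{YWR}, and Wang et al.\ \cite{Wang} recently proved that its iterates converge. Those arguments use an objective that decreases along the iteration. The projected flow of \cite{BJ} need not be monotone for the likelihood, so they do not apply here.

\subsection{Galerkin approach}

We treat the equilibrium equations as a Galerkin scheme for a random quasilinear elliptic problem. Several tools come from finite element analysis: the fixed-point approach of Douglas and Dupont \cite{DD} to non-monotone problems, the superapproximation property of Nitsche and Schatz \cite{NS}, and the duality argument of Schatz \cite{Schatz} for indefinite forms. Three difficulties remain. The operator consists of point evaluations at dependent events, the triggering kernel may be rough, and ellipticity degenerates where the background is small.

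\subsubsection{Equilibrium}

Our manifolds consist of splines on a large cube, attached to a tail profile that the flow does not move. Theorem~\ref{thm:equilibrium} shows that every such manifold passing near $\rs$ carries exactly one regular equilibrium. This equilibrium attracts the flow exponentially fast. Its error is at most a constant times the sum of the approximation error and the usual stochastic term, and the constant does not grow with the cube.

\subsubsection{Unconditional consistency}

Theorem~\ref{thm:main} deduces consistency with no hypothesis on tangent spaces or on existence. The result is uniform over the candidate class. It also dispenses with the $W^{1,1}$ bound, the integrability condition on $\nabla\log\rho$ and the restriction $\kappa_{FR}>0$ of \cite{BJ}. On classes bounded in $H^s$, and under a mild condition on the kernel, it gives
\[
\|\hat\rho_T-\rs\|_{H^\beta}=O_{\PP}\big(T^{-(s-\beta)/(2s+d)}\big),
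\]
which no estimator can improve. Theorem~\ref{thm:clt} gives conditions under which local averages of $\hat\rho_T$ attain the information bound, whatever the value of $\kappa_W$.

When the tail of the background is known, the manifold is a single convex set. Otherwise it is a finite union of such sets, and a preliminary estimator selects the tail profile, which is used only outside a cube that exhausts $\R^d$.

\subsection{Gaussian mixtures}

Splines cannot simply be replaced by the Gaussian mixtures implemented in \cite{BJ}: we show that these violate the tangent condition whenever $d\geq2$. For $\kappa_W=0$ we nevertheless prove, by a separate argument, that they carry consistent equilibria in every dimension.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:splines} constructs the manifolds. Section~\ref{sec:existence} treats existence and stability, and Section~\ref{sec:consistency} draws the statistical consequences. Section~\ref{sec:discussion} records what remains open. The supporting estimates are proved in the appendices.

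\section{Model and background likelihood}\label{sec:model}

We keep the model of \cite{BJ}, with a known triggering mechanism, and introduce one quantity that measures how quickly time averages stabilize.

\subsection{Hawkes processes and their clusters}

The process starts with empty history and has events $(t_q,x_q,r_q)$. Its ground measure $\eta$ has intensity
\[
\ls(t,x)=\rs(x)+B_t(x),\qquad B_t(x)=\sum_{t_q<t}\kappa(r_q)g(t-t_q)f(x-x_q;r_q),
\]
where $g$ and $f(\cdot;r)$ are arbitrary probability densities on $(0,\infty)$ and $\R^d$. The marks are identically distributed and independent of the past, with
\[
\mathfrak n:=\E[\kappa(r_1)]<1,\qquad \E[\kappa(r_1)^{1+\iota}]<\infty\quad\text{for some }\iota\in(0,1].
\]
Every subcritical ETAS model of \cite{BJ} qualifies, since there the second condition reads $(1+\iota)\alpha<\beta_{\mathrm{GR}}$. We write $\tilde\eta=\eta-\ls\,dt\,dx$. Integrals against $\eta$ and $\tilde\eta$ extend over $(0,T]\times\R^d$.

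By the construction of Hawkes and Oakes \cite{HO}, the process is a superposition of independent clusters attached to Poisson immigrants of intensity $\rs(x)\,dt\,dx$. Let $\mathsf b(t,z)$ be the excitation produced by the whole cluster of an immigrant at the space-time origin, and put
\[
S(z)=\int_0^\infty\mathsf b(t,z)\,dt,\qquad\bar\lambda=\rs+\rs*\E[S],\qquad \vartheta_T^2=T\,\E\int\min\{1,S(z)/T\}^2\,dz.
\]
Then $\int\E[S]=\mathfrak n/(1-\mathfrak n)$ and $\E[\ls(t,x)]\leq\bar\lambda(x)$.

\begin{proposition}\label{prop:theta}
We always have $\vartheta_T\to0$. If $f$ is bounded, then $\vartheta_T=O(T^{-\iota/2})$.
\end{proposition}

The proof is in Appendix~\ref{app:cluster}. For rates, but not for consistency, we will require either $\vartheta_T=O(T^{-1/2})$ or
\begin{align}\label{eq:S}
\sup_r\|f(\cdot;r)\|_{W^{2,\infty}}<\infty.
\end{align}
Condition \eqref{eq:S} holds for Gaussian and power-law kernels whose scale is bounded below.

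\subsection{Likelihood and candidate class}

With $b_q=B_{t_q}(x_q)$, the log-likelihood of $\rho$ equals
\begin{align}\label{eq:lik}
\sum_{q=1}^N\log\big(\rho(x_q)+b_q\big)-T\int\rho\,dx
\end{align}
up to a term free of $\rho$. Write $\|\cdot\|_t$ for the norm of $H^t(\R^d)$, so that $\|\cdot\|_0$ is the $L^2$ norm. Fix $\beta>d/2+2$. We assume only that $\rs$ belongs to a class $\K$ of everywhere positive densities that is compact for
\[
d_\K(\rho,\rho')=\|\rho-\rho'\|_\beta+\|\rho-\rho'\|_{L^1}.
\]
In particular, $\rs$ is bounded in $C^2$ and $\bar\lambda$ is bounded in $L^1\cap L^\infty$, uniformly over $\K$.

\section{Projected construction on spline manifolds}\label{sec:splines}

We first recall the projected dynamics and then define the manifolds. Throughout, $\kappa_W,\kappa_{FR}\geq0$ are fixed and not both zero. We set $j=1$ if $\kappa_W>0$ and $j=0$ otherwise, so that $L_\rho$ has order $2j$.

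\subsection{Projected dynamics}

The projected flow of \cite{BJ} on $\M$ is the solution, in algorithmic time $u$, of
\begin{align}\label{eq:flow}
\int\partial_u\rho_u\,v\,dx=\langle\A(\rho_u),v\rangle\qquad\text{for every }v\in T_{\rho_u}\M.
\end{align}
This is an ordinary differential equation with a locally Lipschitz vector field \cite[Section~3.4]{BJ}.

For fixed $r>0$, let $\mathbb B_r=\{\phi:\|\phi\|_{\beta+r}+\||x|\phi\|_0\leq1\}$. This set is relatively compact in $H^\beta$ \cite[Appendix~C.1]{BJ}. The \emph{tangent-approximation condition} on a sequence $\M_k$ is
\begin{align}\label{eq:tangent}
\lim_{k\to\infty}\ \sup_{\rho\in\M_k\cap\K}\ \sup_{\phi\in\mathbb B_r}\ \inf_{v\in T_\rho\M_k}\|\phi-v\|_\beta=0.
\end{align}

\subsection{Tangent directions}

Fix $s\geq\beta$ and an even integer $n\geq s+3$. Let $\varphi$ be the centered B-spline of order $n$, that is, the $n$-fold convolution of the indicator of $[-\frac12,\frac12]^d$. For a small mesh $h$, put $\varphi_k(x)=\varphi(x/h-k)$, $k\in\mathbb Z^d$. A \emph{spline} $p=\sum c_k\varphi_k$ is a polynomial of coordinate degree less than $n$ on each \emph{cell} $h(l+[0,1]^d)$, $l\in\mathbb Z^d$.

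We use the following standard facts; see \cite{Schumaker}, with interpolation for fractional orders. For $0\leq t\leq t'\leq n-1$,
\begin{gather}
\sum_k\varphi_k=1,\qquad\sum_khk\,\varphi_k(x)=x,\qquad\|p\|_0^2\asymp h^d\sum_kc_k^2,\label{eq:basis}\\
\|p\|_{t'}\leq Ch^{t-t'}\|p\|_t,\qquad\|F-\Pi F\|_t\leq Ch^{t'-t}\|F\|_{t'}.\label{eq:inverse}
\end{gather}
Here $\Pi$ is a linear quasi-interpolation operator from $L^2$ into the splines, which enlarges supports by at most $Ch$.

For $R\geq3$, write $Q_R=(-R,R)^d$, $Q=Q_R$ and $Q^+=Q_{R+1}$. Let $\zeta\in C_c^\infty(Q_{R-1})$ take values in $[0,1]$, equal one on $Q_{R-2}$, and have derivatives bounded uniformly in $R$. For a \emph{tail profile} $\gamma\in\K$, define
\begin{align*}
V&=\operatorname{span}\{\varphi_k:\operatorname{supp}\varphi_k\subset Q\},\\
\M_T(\gamma)&=\{\rho\in(1-\zeta)\gamma+V:\ \rho>0\text{ everywhere}\}.
\end{align*}
This is an open convex subset of an affine space, with tangent space $V$. It does not depend on the values of $\gamma$ in $Q_{R-2}$.

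If $h\to0$ and $R\to\infty$, the operators $F\mapsto\Pi(\zeta F)\in V$ are uniformly bounded on $H^\beta$ and tend to the identity on $C_c^\infty$. They therefore converge uniformly on $\mathbb B_r$. Thus \eqref{eq:tangent} holds, with the supremum taken over the entire manifold.

The space $V$ is also almost invariant under multiplication by a regular weight $W$. Let $P$ be the $L^2$ projection onto $V$, and put $I_Wp=\sum W(hk)c_k\varphi_k$.

\begin{proposition}\label{prop:super}
Let $0<\delta<1$, $W\in C^{1,\delta}(Q^+)$ and $p\in V$. Then
\[
\|Wp-I_Wp\|_j+\|Wp-P(Wp)\|_j\leq Ch^\delta\|W\|_{C^{1,\delta}(Q^+)}\|p\|_j.
\]
\end{proposition}

Appendix~\ref{app:spline} contains the proof.

\subsection{Choice of the parameters}

Deterministic parameters $(h,R,\Lambda)$, depending on $T$, are \emph{admissible} if $h\to0$, $\Lambda\to\infty$ and
\begin{enumerate}
\item[(A1)] $3\leq R\leq\Lambda$, every $\rho\in\K$ is at least $2/\Lambda$ on $Q^+$, and $\log\Lambda=o(\log(1/h))$;
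\item[(A2)] $\tau_T:=(Th^{d+2\beta})^{-1/2}\leq1$;
\item[(A3)] either \eqref{eq:S} holds or $\vartheta_T^2=O(h^{d+2\beta})$.
\end{enumerate}
By compactness, $\K$ has a positive lower bound on each cube. Hence, for any $h\to0$, condition (A1) holds with $\Lambda=\log(1/h)$ and some $R\to\infty$.

From now on the parameters are admissible and $T$ is large. The constants $C,c>0$ may change between lines. Neither they nor the threshold on $T$ depend on $\rs\in\K$ or on $\gamma$, and the constants do not depend on $T$. We write $A\preceq B$ for $A\leq\Lambda^CB$. By (A1), $A\preceq h^cB$ implies $A\leq h^{c/2}B$.

\section{Existence and stability of equilibria}\label{sec:existence}

In this section we solve the projected equations on $\M_T(\gamma)$, simultaneously for all tail profiles compatible with $\rs$.

\subsection{Heuristic considerations}

The natural attempt is to test the equations against the error $p$ itself. Already for a Poisson process, this produces the quadratic form
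\[
\kappa_W\int|\nabla p|^2dx+\int\Big(\kappa_{FR}+\frac{\kappa_W}2\Delta\log\rs\Big)p^2dx,
\]
which may be indefinite. The right test function is the increment of the score, which has the form $Wp$ with $W>0$. It is not a tangent direction, but Proposition~\ref{prop:super} shows that it nearly is.

The argument therefore has three steps. First, we split $\A$ into a deterministic elliptic part and a remainder with a small Lipschitz constant. Second, we prove a monotonicity inequality with the weight $W$. Third, we deduce existence, uniqueness and stability from this one inequality.

\subsection{Deterministic part and fluctuations}

Put
\[
\delta=\min\Big\{\frac12,\frac{\beta-d/2-2}2\Big\},\qquad\mu=\frac d2+\delta.
\]
Then $H^\mu$ is an algebra, $H^{\mu+1}\subset C^{1,\delta}$, and
\begin{align}\label{eq:exponents}
\mu+1+\delta\leq\min\{\beta-1,\ d/2+2\}.
\end{align}
The \emph{regular} candidates form the convex set
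\[
\U=\{\rho:\ \|\rho\|_{\mu+1}\leq\Lambda,\ \rho\geq1/\Lambda\text{ on }Q^+\}.
\]
It contains $\K$, and every $\rho$ with $\|\rho-\rs\|_{\mu+1}\leq h^{\delta/4}$. Define
\[
w(z,x)=\frac1T\int_0^T\E\Big[\frac1{z+B_t(x)}\Big]dt,\qquad\sco(z,x)=(\rs(x)-z)\,w(z,x).
\]
We write $w_\rho(x)=w(\rho(x),x)$ and $\sco_\rho(x)=\sco(\rho(x),x)$; the latter is a finite-horizon version of the population score of \cite{BJ}. A subscript $\star$ stands for $\rs$, and $a=\rs\ws$. The next result requires no regularity of the kernel.

\begin{proposition}\label{prop:weight}
On $[1/\Lambda,\Lambda^2]\times Q^+$, the derivatives $\partial_z^k\partial_x^\alpha w$ with $k\leq3$ and $|\alpha|\leq2$ are continuous and $\preceq1$ in absolute value, while $w\succeq1$ and $-\partial_z\sco\succeq1$. Moreover, $1/\bar\lambda\leq\ws\leq1/\rs$ on $\R^d$, so that $a\leq1$.
\end{proposition}

Appendix~\ref{app:cluster} proves this by moving spatial derivatives from the kernel onto $\rs$. Now let
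\begin{align*}
\B_\rho(F,v)&=\int_Q\rho\,(\kappa_W\nabla F\cdot\nabla v+\kappa_{FR}Fv)\,dx,\\
\EE(\rho)[v]&=\langle\A(\rho),v\rangle-\B_\rho(\sco_\rho,v).
\end{align*}
For $v\in V$ we have $\B_\rho(F,v)=\int FL_\rho v\,dx$. Also,
\begin{align}\label{eq:coercive}
\B_\rho(F,F)\succeq\|F\|_j^2,\qquad\rho\in\U,\quad F\in H_0^1(Q).
\end{align}
When $\kappa_{FR}=0$, this uses Poincar\'e's inequality on $Q$ and $R\leq\Lambda$.

\begin{proposition}\label{prop:noise}
There are a random variable $X\geq0$ with $\E[X^2]\leq C$ and an event $\Omega_T\subset\{X\leq\Lambda\}$ with $\PP[\Omega_T]\geq1-C/\Lambda$ on which, for all $\rho,\rho'\in\U$ and $v\in V$,
\begin{align}
|\EE(\rho)[v]-\EE(\rho')[v]|&\leq h^c\big(\|\rho-\rho'\|_j+h^\mu\|\rho-\rho'\|_{\mu+j}\big)\|v\|_j,\label{eq:lip}\\
|\EE(\rs)[v]|&\leq Xh^\beta\tau_T\big(\|av\|_0+j\Lambda\|a\nabla v\|_0+j\|a\Delta v\|_0\big).\label{eq:noise}
\end{align}
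\end{proposition}

The proof is in Appendix~\ref{app:noise}.

\subsection{Weighted monotonicity}

For $\rho,\rho'\in\U$, set
\[
W(x)=-\int_0^1\partial_z\sco\big(\theta\rho(x)+(1-\theta)\rho'(x),x\big)\,d\theta,
\]
so that $\sco_\rho-\sco_{\rho'}=-W(\rho-\rho')$. By Proposition~\ref{prop:weight}, $W\succeq1$ on $Q^+$ and $\|W\|_{C^{1,\delta}(Q^+)}\preceq1$.

\begin{proposition}\label{prop:monotone}
On $\Omega_T$, let $\rho,\rho'\in\U$ satisfy $p:=\rho-\rho'\in V$ and $\|\rho'-\rs\|_{\mu+1}\leq h^{\delta/4}$. Then $\|P(Wp)\|_j\preceq\|p\|_j$ and
\begin{align}\label{eq:monotone}
\langle\A(\rho)-\A(\rho'),P(Wp)\rangle\leq-\Lambda^{-C}\|p\|_j^2.
\end{align}
\end{proposition}

\begin{proof}
Let $v=P(Wp)$. Proposition~\ref{prop:super} gives $\|v-Wp\|_j\preceq h^\delta\|p\|_j$, and the first claim follows. The left-hand side of \eqref{eq:monotone} equals
\[
-\B_\rho(Wp,Wp)-\B_\rho(Wp,v-Wp)+\B_p(\sco_{\rho'},v)+\big(\EE(\rho)[v]-\EE(\rho')[v]\big).
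\]
By \eqref{eq:coercive}, $\B_\rho(Wp,Wp)\succeq\|Wp\|_j^2\succeq\|p\|_j^2$. Each of the other three terms is $\preceq h^c\|p\|_j^2$ in absolute value. For the second, use the bound on $v-Wp$. For the third, use $\|\sco_{\rho'}\|_{C^1(Q)}\preceq h^{\delta/4}$. For the last, use \eqref{eq:lip} and $h^\mu\|p\|_{\mu+j}\leq C\|p\|_j$.
\end{proof}

\subsection{Existence, uniqueness and convergence of the flow}

We measure approximation in the norm $\|F\|_{\beta,h}=\|F\|_\beta+h^{-\beta}\|F\|_0$. By interpolation, $\|F\|_t\leq h^{\beta-t}\|F\|_{\beta,h}$ for $0\leq t\leq\beta$.

\begin{theorem}\label{thm:equilibrium}
On $\Omega_T$, the following holds for every $\gamma\in\K$ and every $\bar\rho\in(1-\zeta)\gamma+V$ with $\mathfrak d:=\|\bar\rho-\rs\|_{\beta,h}\leq1$.
\begin{enumerate}
\item[(i)] The manifold $\M_T(\gamma)$ has exactly one equilibrium $\hat\rho$ in $\U$.
\item[(ii)] Every $\rho_0\in(1-\zeta)\gamma+V$ with $\|\rho_0-\rs\|_0\leq h^{d/2+2}$ belongs to $\M_T(\gamma)$. The flow \eqref{eq:flow} started at $\rho_0$ exists for all $u\geq0$, and
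\[
\|\rho_u-\hat\rho\|_0\leq\Lambda^Ce^{-u/\Lambda^C}\|\rho_0-\hat\rho\|_0.
\]
\item[(iii)] For $j\leq t\leq\beta$,
\[
\|\hat\rho-\rs\|_t\leq Ch^{\beta-t}(\mathfrak d+X\tau_T),\qquad\|\hat\rho-\bar\rho\|_{L^1}\leq\mathfrak d+X\tau_T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\epsilon=h^{\beta-j}(\mathfrak d+X\tau_T)$ and $\varrho=h^{\mu+1+\delta/2}$. By \eqref{eq:exponents}, $\epsilon\preceq h^{\delta/2}\varrho$. Let $\mathbb B=\{p\in V:\|p\|_0\leq\varrho\}$. For $p\in\mathbb B$, \eqref{eq:inverse} gives
\begin{align}\label{eq:close}
\|\bar\rho+p-\rs\|_{\mu+1}\leq h^{\beta-\mu-1}+Ch^{\delta/2}\leq h^{\delta/4}.
\end{align}
Hence $\bar\rho+\mathbb B\subset\M_T(\gamma)\cap\U$.

We begin with (i). For $v\in V$,
\[
\langle\A(\bar\rho),v\rangle=-\B_{\bar\rho}\big(w_{\bar\rho}(\bar\rho-\rs),v\big)+\big(\EE(\bar\rho)[v]-\EE(\rs)[v]\big)+\EE(\rs)[v].
\]
Each term is $\preceq\epsilon\|v\|_j$ in absolute value, by Propositions~\ref{prop:weight} and \ref{prop:noise} and the bound $\|v\|_{2j}\leq Ch^{-j}\|v\|_j$. Proposition~\ref{prop:monotone} with $\rho'=\bar\rho$ then yields
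\begin{align}\label{eq:inward}
\langle\A(\bar\rho+p),P(Wp)\rangle\leq-\Lambda^{-C}\|p\|_j^2+\Lambda^C\epsilon\|p\|_j,\qquad p\in\mathbb B.
\end{align}
The right-hand side is negative when $\|p\|_0=\varrho$.

Let $F(p)\in V$ be the $L^2$ representative of the restriction of $\A(\bar\rho+p)$ to $V$. If $F$ had no zero in $\mathbb B$, Brouwer's theorem would give a fixed point of $\varrho F/\|F\|_0$. At that point $\|p\|_0=\varrho$ and $F(p)=\theta p$ with $\theta>0$. The left-hand side of \eqref{eq:inward} would be $\theta\int Wp^2>0$, a contradiction. So there is an equilibrium $\hat\rho\in\bar\rho+\mathbb B$, and \eqref{eq:inward} gives
\begin{align}\label{eq:crude}
\|\hat\rho-\bar\rho\|_j\preceq\epsilon.
\end{align}
By \eqref{eq:close}, inequality \eqref{eq:monotone} applies with $\rho'=\hat\rho$ and any $\rho\in\M_T(\gamma)\cap\U$. This proves uniqueness.

For (ii), consider on $\bar\rho+\mathbb B$ the function
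\[
\Psi(\rho)=\int_Q\int_{\hat\rho(x)}^{\rho(x)}\big(\sco_{\hat\rho}(x)-\sco(z,x)\big)\,dz\,dx.
\]
Proposition~\ref{prop:weight} gives $\Psi(\rho)\preceq\|\rho-\hat\rho\|_0^2\preceq\Psi(\rho)$. Let $p=\rho_u-\hat\rho$, and let $W$ be the weight of the pair $(\rho_u,\hat\rho)$. Since $\partial_u\rho_u\in V$, as long as $\rho_u\in\bar\rho+\mathbb B$ we have
\[
\frac d{du}\Psi(\rho_u)=\int Wp\,\partial_u\rho_u\,dx=\langle\A(\rho_u),P(Wp)\rangle\leq-\Lambda^{-C}\Psi(\rho_u).
\]
This proves the asserted decay up to the exit time from $\bar\rho+\mathbb B$. By \eqref{eq:exponents} and \eqref{eq:crude}, both $\|\rho_0-\bar\rho\|_0$ and $\|\hat\rho-\bar\rho\|_0$ are $\preceq h^{\delta/2}\varrho$. Thus $\|\rho_u-\bar\rho\|_0\leq\varrho/2$ up to the exit time, which must therefore be infinite.

Finally, Appendix~\ref{app:sharp} removes the power of $\Lambda$ in \eqref{eq:crude} and shows that $\|\hat\rho-\bar\rho\|_j\leq C\epsilon$. Part (iii) follows from \eqref{eq:inverse} and from $\|p\|_{L^1}\leq(2R)^{d/2}\|p\|_0$ for $p\in V$.
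\end{proof}

\section{Unconditional consistency}\label{sec:consistency}

We now turn Theorem~\ref{thm:equilibrium} into a statement about a specific estimator. We then show that its rate and its asymptotic variance are optimal, and return to Gaussian mixtures.

\subsection{The estimator}

Choose a finite set $\Gamma_T\subset\K$ such that every $\rho\in\K$ admits $\gamma\in\Gamma_T$ with $\|(1-\zeta)(\rho-\gamma)\|_0\leq1/T$. The sets $\M_T(\gamma)$ lie in parallel affine spaces, so
\[
\M_T=\bigcup_{\gamma\in\Gamma_T}\M_T(\gamma)
\]
is a deterministic embedded manifold with tangent space $V$.

Let $\tilde\rho$ be obtained from the signed measure $T^{-1}\big(\sum_q\delta_{x_q}-\int_0^TB_t\,dt\big)$ by deleting all frequencies with $|\xi|>T^{1/(2s+d)}$. Let $\hat\gamma$ be the first minimizer of $\|(1-\zeta)(\gamma-\tilde\rho)\|_0$ in a fixed ordering of $\Gamma_T$. We start the flow at
\[
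\rho_0=(1-\zeta)\hat\gamma+\Pi(\zeta\tilde\rho).
\]
Let $E_T$ be the event that $\rho_0\in\M_T$ and that the flow exists for all $u\geq0$ and converges in $\M_T$. Define $\hat\rho_T$ as its limit on $E_T$, and as $\hat\gamma$ otherwise. The vector field depends measurably on the observations, hence so do $E_T$ and $\hat\rho_T$. On $E_T$, the estimator is an exact equilibrium.

\subsection{Consistency and rates}

\begin{theorem}\label{thm:main}
Let $\K$ be any $d_\K$-compact class of positive densities, and let $\kappa_W+\kappa_{FR}>0$. Consider either of the following cases.
\begin{enumerate}
\item[(a)] No further assumption is made, $s=\beta$, and $h=(T^{-1}+\vartheta_T^2)^{1/(2d+4\beta)}$.
\item[(b)] The class $\K$ is bounded in $H^s$ with $s>\beta$, either \eqref{eq:S} holds or $\vartheta_T=O(T^{-1/2})$, and $h=T^{-1/(2s+d)}$.
\end{enumerate}
Complete $h$ to an admissible triple with $R\to\infty$, as is always possible. Then the manifolds $\M_T$ satisfy the tangent-approximation condition and, uniformly over $\rs\in\K$,
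\[
\PP[E_T]\to1,\qquad d_\K(\hat\rho_T,\rs)\stackrel{\PP}{\rightarrow}0.
\]
With probability tending to one, $\hat\rho_T$ is the only equilibrium in $\M_T(\hat\gamma)\cap\U$ and the flow approaches it as in Theorem~\ref{thm:equilibrium}(ii). In case (b), uniformly over $\rs\in\K$,
\begin{align}\label{eq:rate}
\|\hat\rho_T-\rs\|_t=O_\PP\big(T^{-(s-t)/(2s+d)}\big),\qquad j\leq t\leq\beta.
\end{align}
If, in addition, $\sup_{\rho,\rho'\in\K}\int|x|^{\ell}|\rho-\rho'|\,dx<\infty$ for $\ell=d(s-\beta)/(2\beta)$, then
\[
d_\K(\hat\rho_T,\rs)=O_\PP\big(T^{-(s-\beta)/(2s+d)}\big).
\]
\end{theorem}

\begin{proof}
In both cases $h\to0$, $\tau_T\to0$ and (A3) holds; in case (a) this uses Proposition~\ref{prop:theta}. Tangent approximation was checked in Section~\ref{sec:splines}.

The Fourier transform of the measure defining $\tilde\rho$ differs from that of $\rs$ by $T^{-1}\int e^{-i\xi\cdot x}\,d\tilde\eta$, whose variance is at most $T^{-1}\int\bar\lambda$. Plancherel's identity gives
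\[
\E\big[\|\tilde\rho-\rs\|_0^2\big]\leq CT^{-2s/(2s+d)}=o(h^{2\beta}).
\]
We apply Theorem~\ref{thm:equilibrium} to $\bar\rho=(1-\zeta)\hat\gamma+\Pi(\zeta\rs)$. Write
\[
\bar\rho-\rs=F_1+F_2,\qquad F_1=(1-\zeta)(\hat\gamma-\rs),\qquad F_2=\Pi(\zeta\rs)-\zeta\rs.
\]
The choice of $\hat\gamma$ gives $\|F_1\|_0\leq1/T+2\|\tilde\rho-\rs\|_0$.

Multiplication by $1-\zeta$ tends strongly to zero on $H^\beta\cap L^1$, hence uniformly on $\K$. Therefore $\|F_1\|_{\beta,h}+\|F_1\|_{L^1}\to0$ in probability. By \eqref{eq:inverse}, the linear map $\rs\mapsto F_2$ satisfies $\|F_2\|_{\beta,h}\leq Ch^{t-\beta}\|\rs\|_t$ for $\beta\leq t\leq n-1$. Taking $t=\beta$ and $t=\beta+1$, density and compactness show that $\|F_2\|_{\beta,h}\to0$ uniformly on $\K$. Since $F_2$ is supported in $Q$, also $\|F_2\|_{L^1}\leq\|F_2\|_{\beta,h}$.

Thus $\mathfrak d\to0$ in probability. Moreover,
\[
\|\rho_0-\rs\|_0\leq C\|\tilde\rho-\rs\|_0+h^\beta\mathfrak d\leq h^{d/2+2}
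\]
with probability tending to one. Theorem~\ref{thm:equilibrium} holds simultaneously for all tail profiles, so it applies to $\hat\gamma$. It gives all the claims preceding \eqref{eq:rate}.

In case (b), $\tau_T=h^{s-\beta}$, $\|F_1\|_0=O_\PP(h^s)$ and $\|F_1\|_s\leq C$. Interpolation and the bound on $F_2$ with $t=s$ give $\mathfrak d=O_\PP(h^{s-\beta})$, which proves \eqref{eq:rate}. Under the moment condition, splitting the integral at $|x|=h^{-2\beta/d}$ gives
\[
\|F_1\|_{L^1}\leq Ch^{-\beta}\|F_1\|_0+Ch^{2\beta\ell/d}=O_\PP(h^{s-\beta}).
\]
The last assertion follows from Theorem~\ref{thm:equilibrium}(iii).
\end{proof}

When the tail is known, no selection is needed. For example, let $\omega(x)=(1+|x|^2)^{-d}$, $s>\beta$, $M>\|\omega\|_s$ and
\begin{align}\label{eq:floor}
\K=\{\rho:\ \|\rho\|_s\leq M,\ 0\leq\rho-\omega\leq Me^{-|x|}\}.
\end{align}
In case (b) we may take $R=\log^2T$, $\Lambda=R^{2d+1}$ and $\Gamma_T=\{\omega\}$. With probability tending to one, $\hat\rho_T$ is then the unique regular equilibrium of one deterministic convex manifold, and it does not depend on $\tilde\rho$.

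The construction also verifies the hypotheses of \cite[Theorem~5.3]{BJ} in their original form. Suppose that $\K$ satisfies the two further conditions imposed there: it is bounded in $W^{1,1}$, and $\sup_{\rho\in\K}\sum(1+|\nabla\log\rho(x_q)|)$ has finite mean, the sum running over one unit of time of the stationary process. Given $T_k\to\infty$, choose $\epsilon_k\to0$ such that $\PP[d_\K(\hat\rho_{T_k},\rs)>\epsilon_k]\to0$ uniformly. Let $\K_k$ consist of those $\rho\in\M_{T_k}$ for which some $\rho'\in\K$ has
\[
d_\K(\rho,\rho')\leq\epsilon_k,\qquad\|\rho-\rho'\|_{\mu+1}\leq h.
\]
For large $k_0$, the sets $\K_k$ with $k\geq k_0$ are compact, and hence so is $\K'=\K\cup\bigcup_{k\geq k_0}\K_k$. Each such $\rho$ agrees outside $Q$ with a member of $\K$. On $Q$ it satisfies $|\nabla\log\rho-\nabla\log\rho'|\leq1$ and $\int_Q|\nabla(\rho-\rho')|\leq1$. So $\K'$ inherits both conditions. By Theorem~\ref{thm:equilibrium}(iii) with $t=\mu+1$, it contains the equilibrium $\hat\rho_{T_k}$ with probability tending to one, for every $\rs\in\K$.

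\subsection{Optimality and efficiency}

The next result shows that the rate in $H^\beta$, and hence in $d_\K$, cannot be improved on classes with a full local Sobolev ball, such as \eqref{eq:floor}.

\begin{proposition}\label{prop:lower}
Let $s>\beta$. Suppose that, for some $\rho_1\in\K$, some open ball $O$ and some $c_1>0$, the class $\K$ contains $\rho_1+F$ whenever $F\in C_c^\infty(O)$ and $\|F\|_s\leq c_1$. Then, for large $T$, every estimator $\check\rho$ satisfies
\[
\sup_{\rs\in\K}\PP\big[\|\check\rho-\rs\|_\beta\geq cT^{-(s-\beta)/(2s+d)}\big]\geq c.
\]
\end{proposition}

This exponent is the classical one, and the linear estimator $\tilde\rho$ also attains it. The gain from running the flow appears in the variance. Let $\ls^\circ$ be the intensity of the stationary process, obtained by placing immigrants on the whole time axis, and put $w^\circ(x)=\E[1/\ls^\circ(0,x)]$.

\begin{theorem}\label{thm:clt}
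In case (b) of Theorem~\ref{thm:main}, assume $\kappa_{FR}>0$ and $\vartheta_T=O(T^{-1/2})$. If $\kappa_W>0$, assume also $R/\log T\to\infty$. Then, for every $\rs\in\K$ and $\psi\in C_c^\infty(\R^d)$,
\[
\sqrt T\int\psi\,(\hat\rho_T-\rs)\,dx=\frac1{\sqrt T}\int\frac{\psi}{w^\circ\ls}\,d\tilde\eta+o_\PP(1)\ \Longrightarrow\ \mathcal N\Big(0,\int\frac{\psi^2}{w^\circ}\,dx\Big).
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:optimal}. For an ETAS model with bounded $f$, the condition on $\vartheta_T$ holds when $2\alpha<\beta_{\mathrm{GR}}$. An admissible $R$ with $R/\log T\to\infty$ exists whenever the infimum of $\K$ on $Q_R$ is $e^{-o(R)}$, as in \eqref{eq:floor}.

By \eqref{eq:lik}, the submodel $\rs+\theta F$ has score $\int(F/\ls)\,d\tilde\eta$ and asymptotic information $\int w^\circ F^2$ per unit time. The leading term above is thus the score in the direction $\psi/w^\circ$. Its variance is the supremum, over $F\in C_c^\infty$, of the Cram\'er-Rao bounds $(\int\psi F)^2/\int w^\circ F^2$. In this sense the equilibrium is efficient. The corresponding variance for $\tilde\rho$ is $\int\psi^2\bar\lambda$, and $\bar\lambda\geq1/w^\circ$ by Jensen's inequality. The flow replaces the arithmetic mean of the intensity by its harmonic mean.

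\subsection{Gaussian compatibility}

Let $\chi_\sigma(\cdot;m)$ be the Gaussian density with center $m$ and fixed covariance $\sigma^2I$. Let $\K_G$ be the class of \cite[Proposition~5.4]{BJ}: Gaussian convolutions whose mixing measure is supported in a fixed centered ball, here of positive radius, and has mass in a fixed compact subinterval of $(0,\infty)$. This class is compact, is bounded in every $H^s$, and has bounded moments of every order. Under \eqref{eq:S}, Theorem~\ref{thm:main} with large $s$ therefore gives spline equilibria with $d_\K$-error $O_\PP(T^{-1/2+\epsilon})$ on $\K_G$, for any prescribed $\epsilon>0$.

The last result concerns the manifolds $\M_k^G$ implemented in \cite{BJ}, which consist of the mixtures $\sum_{i=1}^ke^{\alpha_i}\chi_\sigma(\cdot;m_i)$ with distinct centers.

\begin{proposition}\label{prop:gauss}
\begin{enumerate}
\item[(i)] The manifolds $\M_k^G$ satisfy \eqref{eq:tangent} on $\K_G$ if and only if $d=1$.
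\item[(ii)] Let $\kappa_W=0$, let $\rs$ be the Gaussian convolution of a finite nonzero positive measure, and let $k_T\to\infty$. If $N\geq1$, the functional
\[
\mathcal G_T(\rho)=\frac1T\sum_{q=1}^N\int_0^{\rho(x_q)}\frac{z\,dz}{z+b_q}-\frac12\|\rho\|_0^2
\]
attains its maximum on $\bigcup_{k\leq k_T}\M_k^G$, and every maximizer is an equilibrium on the manifold containing it. Every measurable selection of maximizers converges to $\rs$ in probability for $d_\K$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:gauss} gives the proof.

\section{Discussion}\label{sec:discussion}

On spline manifolds, the conditional theory of \cite{BJ} becomes unconditional and quantitative. The projected equations need not maximize the likelihood, yet their solution has the minimax rate and, under the conditions of Theorem~\ref{thm:clt}, the efficient variance.

Three questions remain open. We prove convergence of the flow from a neighborhood that contains the moment estimator, and not from an arbitrary density. For unknown tails, the optimal rate relies on a preliminary choice of the tail profile. Finally, we do not prove existence of consistent equilibria for Gaussian mixtures with free centers when $\kappa_W>0$. By Proposition~\ref{prop:gauss}, a proof for $d\geq2$ cannot rest on \eqref{eq:tangent} without restricting the centers.

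\appendix

\section{Cluster estimates}\label{app:cluster}

This appendix proves the two results that depend only on the cluster representation.

\begin{proof}[Proof of Proposition~\ref{prop:theta}]
We have $T\min\{1,S/T\}^2\leq S\min\{1,S/T\}$ and $\E\int S<\infty$. Dominated convergence gives $\vartheta_T\to0$.

Let $Y_k$ be the sum of $\kappa(r)$ over generation $k$ of one cluster, so that $\E[Y_k]=\mathfrak n^{k+1}$ and $Y:=\sum_kY_k=\int S$. Given $Y_k$, the variable $Y_{k+1}$ is compound Poisson with rate $Y_k$ and jumps distributed as $\kappa(r_1)$. The Burkholder-Davis-Gundy inequality and subadditivity of $x\mapsto x^{(1+\iota)/2}$ give $\E|Y_{k+1}-\mathfrak nY_k|^{1+\iota}\leq C\mathfrak n^k$. Hence
\[
\|Y_{k+1}\|_{L^{1+\iota}(\PP)}\leq\mathfrak n\|Y_k\|_{L^{1+\iota}(\PP)}+C\mathfrak n^{k/(1+\iota)}.
\]
These norms are summable, so $\E[Y^{1+\iota}]<\infty$. If $f$ is bounded, then $S\leq CY$, and $\vartheta_T^2\leq\E\int S(S/T)^\iota\leq CT^{-\iota}\E[Y^{1+\iota}]$.
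\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
The Laplace functional of the Poisson process of clusters gives, for $y\geq0$,
\[
\E\big[e^{-yB_t(x)}\big]=e^{-(K_{t,y}*\rs)(x)},\qquad K_{t,y}(z)=\int_0^t\E\big[1-e^{-y\mathsf b(t',z)}\big]\,dt'.
\]
Here $0\leq K_{t,y}\leq y\E[S]$. Consequently,
\begin{align}\label{eq:laplace}
w(z,x)=\frac1T\int_0^T\int_0^\infty\exp\{-yz-(K_{t,y}*\rs)(x)\}\,dy\,dt.
\end{align}
Since $\|K_{t,y}*\rs\|_{C^2}\leq Cy$, differentiation under the integral gives
\[
|\partial_z^k\partial_x^\alpha w|\leq C\int_0^\infty y^k(1+y)^2e^{-y/\Lambda}\,dy\preceq1.
\]
Jensen's inequality gives $1/(z+\bar\lambda-\rs)\leq w\leq1/z$. Finally,
\[
-\partial_z\sco=\frac1T\int_0^T\E\Big[\frac{\rs+B_t}{(z+B_t)^2}\Big]dt\geq\min\{1,\rs/z\}\,w\succeq1.\qedhere
\]
\end{proof}

As $t\to\infty$, $K_{t,y}$ converges in $L^1$ to the corresponding function for the stationary process. By \eqref{eq:laplace} and dominated convergence, $\ws\to w^\circ$ uniformly on compact sets.

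\section{Superapproximation}\label{app:spline}

We prove Proposition~\ref{prop:super}, assuming $\|W\|_{C^{1,\delta}(Q^+)}=1$. Let
\[
F=Wp-I_Wp=\sum_kc_k\big(W-W(hk)\big)\varphi_k.
\]
On the support of $\varphi_k$ we have $|W-W(hk)|\leq Ch$. So \eqref{eq:basis} gives $\|Wp-P(Wp)\|_0\leq\|F\|_0\leq Ch\|p\|_0$, which settles $j=0$.

For $j=1$, consider a cell $h(l+[0,1]^d)\subset Q$ and write there
\[
F=\sum_{k\in\mathbb Z^d}(c_k-c_l)\big(W-W(hk)\big)\varphi_k+c_l\sum_{k\in\mathbb Z^d}\big(W-W(hk)\big)\varphi_k.
\]
Only indices with $|k-l|_\infty\leq n$ contribute, and their nodes lie in $Q^+$. By \eqref{eq:basis}, the last sum vanishes for affine $W$. In that sum we may therefore subtract from $W$ its first-order Taylor polynomial at $hl$. On the cell, this yields
\[
|F|+h|\nabla F|\leq Ch\sum_{|k-l|_\infty\leq n}|c_k-c_l|+Ch^{1+\delta}|c_l|.
\]
For each fixed $k\in\mathbb Z^d$,
\[
h^d\sum_l|c_{l+k}-c_l|^2\leq C\|p(\cdot+hk)-p\|_0^2\leq Ch^2|k|^2\|\nabla p\|_0^2.
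\]
Summing over the cells gives $\|F\|_0+h\|\nabla F\|_0\leq Ch^{1+\delta}\|p\|_1$. Since $P(Wp)-I_Wp=PF$ and $\|PF\|_1\leq Ch^{-1}\|F\|_0$, the proposition follows.

\section{Fluctuations of the empirical generalized gradient}\label{app:noise}

This appendix proves Proposition~\ref{prop:noise}. A Laplace transform separates the candidate density from the randomness, so that the estimates hold for all candidates at once.

\subsection{Two random fields}

For $y\geq0$, define a signed measure and a function by
\begin{align*}
\langle\mathfrak m_y,F\rangle&=\frac1T\int e^{-yB_t(x)}F(x)\,d\tilde\eta,\\
D_y(x)&=\frac1T\int_0^T\big(e^{-yB_t(x)}-\E[e^{-yB_t(x)}]\big)\,dt.
\end{align*}
Insert $1/(\rho+B)=\int_0^\infty e^{-y(\rho+B)}dy$ into \eqref{eq:A} and use $\int L_\rho v=\kappa_{FR}\int\rho v$. For $\rho\in\U$ and $v\in V$, we obtain
\begin{align}\label{eq:E}
\EE(\rho)[v]=\int_0^\infty\Big(\langle\mathfrak m_y,e^{-y\rho}L_\rho v\rangle+\int D_y(\rs-\rho)e^{-y\rho}L_\rho v\,dx\Big)dy.
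\end{align}

Each value of the Fourier transform of $\mathfrak m_y$ is centered with variance at most $T^{-1}\int\bar\lambda$. Since $\mu>d/2$,
\[
\E\big[\|\mathfrak m_y\|_{-\mu}^2\big]\leq C/T.
\]
For $D_y$ we use the Poincar\'e inequality \cite[Theorem~18.7]{LP}: the variance of a square-integrable Poisson functional is at most the mean squared effect of adding one point, integrated against the intensity. Adding a cluster with immigrant location $x'$ changes $D_y(x)$ by at most $\min\{1,yS(x-x')/T\}$. Integrating over $x$ gives
\begin{align}\label{eq:D}
\E\big[\|D_y\|_0^2\big]\leq C(1+y)^2\vartheta_T^2.
\end{align}

Suppose now that \eqref{eq:S} holds. Then $\E\int_0^T\|B_t\|_{W^{2,\infty}}dt\leq C\E[N]\leq CT$. A nonnegative function satisfies $|\nabla B|^2\leq CB\|\nabla^2B\|_\infty$, and $y^2Be^{-yB}\leq y$. Hence $\|e^{-yB}\|_{W^{2,\infty}}\leq1+Cy\|B\|_{W^{2,\infty}}$, and $\E\|D_y\|_{W^{2,\infty}}\leq C(1+y)$. Mollification at scale $\theta\leq1$ gives
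\[
\|D_y\|_{W^{1,\infty}}\leq C\big(\theta^{-1-d/2}\|D_y\|_0+\theta\|D_y\|_{W^{2,\infty}}\big).
\]
By Proposition~\ref{prop:theta} and (A2), $\vartheta_T\leq h^c$. Taking for $\theta$ a small power of $h$, we get $\E\|D_y\|_{W^{1,\infty}}\leq C(1+y)h^c$.

Let $Z_1,Z_2,Z_3$ be the integrals of $\|\mathfrak m_y\|_{-\mu}$, $\|D_y\|_0$ and $\|D_y\|_{W^{1,\infty}}$ against $e^{-y/(4\Lambda)}dy$. By Markov's inequality, outside an event of probability $C/\Lambda$,
\begin{align}\label{eq:Z}
Z_1\preceq T^{-1/2},\qquad Z_2\preceq\vartheta_T,\qquad\text{and, under \eqref{eq:S},}\quad Z_3\preceq h^c.
\end{align}

\subsection{The Lipschitz bound}

Let $l=\lfloor d/2\rfloor+1$, so that $\mu\leq l\leq\mu+1$. Moser's inequality \cite[Chapter~13, Section~3]{Taylor} states that, for smooth $G$ with $G(0)=0$,
\begin{align}\label{eq:moser}
\|G\circ F\|_l\leq C\max_{1\leq i\leq l}\|G^{(i)}\|_\infty\,(1+\|F\|_l)^l.
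\end{align}
Apply it to $e^{-yz}$ times a cutoff that vanishes for $z\leq1/(2\Lambda)$ and equals one for $z\geq1/\Lambda$. We find that, for $\rho\in\U$,
\begin{align}\label{eq:multiplier}
e^{-y\rho}\text{ agrees on }Q^+\text{ with a function of }H^l\text{ norm}\preceq e^{-y/(3\Lambda)}.
\end{align}
Let $\rho,\rho'\in\U$ and $\err=\rho-\rho'$. Then
\[
e^{-y\rho}L_\rho v-e^{-y\rho'}L_{\rho'}v=e^{-y\rho}L_\err v-y\,\err\,L_{\rho'}v\int_0^1e^{-y(\rho'+\theta\err)}d\theta.
\]
The algebra property gives $\|L_Fv\|_\mu\leq C\|F\|_{\mu+j}\|v\|_{\mu+2j}$. By \eqref{eq:multiplier} and convexity of $\U$, the displayed difference has $H^\mu$ norm $\preceq e^{-y/(4\Lambda)}\|\err\|_{\mu+j}\|v\|_{\mu+2j}$. The same bound holds for the difference of the functions $(\rs-\rho)e^{-y\rho}L_\rho v$. Thus \eqref{eq:E} gives
\begin{align}\label{eq:lip2}
|\EE(\rho)[v]-\EE(\rho')[v]|\preceq(Z_1+Z_2)\|\err\|_{\mu+j}\|v\|_{\mu+2j},
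\end{align}
where $Z_1$ and $Z_2$ account for the first and second terms of \eqref{eq:E}. By \eqref{eq:inverse},
\[
\|\err\|_{\mu+j}\|v\|_{\mu+2j}\leq Ch^{-2\mu-1}\cdot h^\mu\|\err\|_{\mu+j}\|v\|_j.
\]
Also $T^{-1/2}\leq h^{\beta+d/2}\leq h^{2\mu+2}$. This proves \eqref{eq:lip} when $\vartheta_T^2=O(h^{d+2\beta})$.

Under \eqref{eq:S}, we instead integrate the second term of \eqref{eq:E} by parts. Put $F_y(z)=(\rs-z)e^{-yz}$ and $G_y=\int_0^1F_y'(\rho'+\theta\err)\,d\theta$. For each $y$, the increment of that term is
\[
\B_\err\big(D_yF_y(\rho),v\big)+\B_{\rho'}\big(D_yG_y\err,v\big).
\]
The $C^1(Q)$ norms of $F_y(\rho)$ and $G_y$ are $\preceq e^{-y/(4\Lambda)}$. The integral over $y$ is therefore $\preceq Z_3\|\err\|_j\|v\|_j$ in absolute value, and \eqref{eq:lip} follows again.

\subsection{The fluctuation at the true background}

We have
\[
\EE(\rs)[v]=\frac1T\int\frac{\rs}{\ls}\big(\kappa_{FR}v-\kappa_W\nabla\log\rs\cdot\nabla v-\kappa_W\Delta v\big)\,d\tilde\eta.
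\]
Let $\mathcal P$ be the space of functions that are polynomials of coordinate degree less than $n$ on each cell contained in $Q$ and vanish elsewhere. It contains $v$, $\partial_iv$ and $\Delta v$. Since $|\nabla\log a|\preceq1$ on $Q$, the function $a$ varies by at most a factor two on each cell. Equivalence of norms on polynomials gives
\begin{align}\label{eq:cell}
\|aF\|_\infty\leq Ch^{-d/2}\|aF\|_0\quad(F\in\mathcal P),\qquad\|a\Delta v\|_0\leq Ch^{-1}\|a\nabla v\|_0\quad(v\in V).
\end{align}
Choose a basis $(F_k)$ of $\mathcal P$ such that $(aF_k)$ is orthonormal in $L^2$. By \eqref{eq:cell}, $\sum_ka^2F_k^2\leq Ch^{-d}$.

For deterministic $G$ with $|G|\leq C$ on $Q$, let $X_G$ be the norm of the functional $F\mapsto T^{-1}\int(\rs/\ls)GF\,d\tilde\eta$ on $\mathcal P$, relative to $\|aF\|_0$. The martingale isometry and $\rs^2\ws=a^2/\ws\leq a^2\bar\lambda$ give
\[
\E[X_G^2]=\frac1T\sum_k\int\rs^2\ws G^2F_k^2\,dx\leq\frac C{Th^d}\int\bar\lambda\,dx\leq Ch^{2\beta}\tau_T^2.
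\]
Let $X$ be $(\kappa_W+\kappa_{FR})/(h^\beta\tau_T)$ times the sum of $X_G$ over $G=1$ and $G=\Lambda^{-1}\partial_i\log\rs$, $1\leq i\leq d$. Then $\E[X^2]\leq C$ and \eqref{eq:noise} holds. We take for $\Omega_T$ the event on which $X\leq\Lambda$ and \eqref{eq:Z} holds.

\section{An error bound independent of the cube}\label{app:sharp}

We complete the proof of Theorem~\ref{thm:equilibrium}, with its notation. Put $p=\hat\rho-\bar\rho$, $\bar\err=\bar\rho-\rs$ and $\err=p+\bar\err$. We must show that $\|p\|_j\leq C\epsilon$. We know that $\|\bar\err\|_t\leq h^{j-t}\epsilon$ for $0\leq t\leq\beta$. By \eqref{eq:crude} and \eqref{eq:inverse}, $\|\err\|_j+h^\mu\|\err\|_{\mu+j}\preceq\epsilon$.

The equilibrium equation reads
\begin{align}\label{eq:equil}
\B_{\hat\rho}(w_{\hat\rho}\err,v)=\EE(\hat\rho)[v],\qquad v\in V.
\end{align}
By \eqref{eq:close} and Proposition~\ref{prop:weight}, $\hat\rho-\rs$ and $w_{\hat\rho}-\ws$ have $C^1(Q)$ norms $\preceq h^{\delta/4}$. Together with \eqref{eq:lip}, this gives
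\begin{align}\label{eq:linear}
\big|\B_\star(\ws\err,v)-\EE(\rs)[v]\big|\leq h^c\epsilon\|v\|_j,\qquad v\in V.
\end{align}

If $j=0$, take $v=I_{1/a}p$. Proposition~\ref{prop:super} gives $\|av-p\|_0\leq h^c\epsilon$ and $\|v\|_0\preceq\epsilon$. Since $\B_\star(\ws\err,v)=\kappa_{FR}\int\err\,av$, inequalities \eqref{eq:linear} and \eqref{eq:noise} yield $\int\err\,p\leq C\epsilon\|p\|_0+\epsilon^2$. As $\|\bar\err\|_0\leq\epsilon$, we conclude that $\|p\|_0\leq C\epsilon$. From now on, $j=1$.

\subsection{A gain in $L^2$}

We first show that $\|p\|_0\leq h^c\epsilon$. By \eqref{eq:coercive} and the Lax-Milgram theorem, there is $\phi\in H_0^1(Q)$ with $L_\star\phi=p/\ws$ in $Q$ and $\|\phi\|_1\preceq\|p\|_0$. The equation says that
\[
\kappa_W\Delta\phi=\kappa_{FR}\phi-\kappa_W\nabla\log\rs\cdot\nabla\phi-p/a.
\]
Expansion in sine series gives $\|\nabla^2\phi\|_{L^2(Q)}=\|\Delta\phi\|_{L^2(Q)}$, so $\|\phi\|_{H^2(Q)}\preceq\|p\|_0$.

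Let $\Sigma$ be the part of $Q$ within distance $2C_1h$ of $\partial Q$, with $C_1$ a large constant. The one-dimensional Sobolev and Poincar\'e inequalities, applied normally to each face, give
\[
\|\nabla\phi\|_{L^2(\Sigma)}+h^{-1}\|\phi\|_{L^2(\Sigma)}\leq Ch^{1/2}\|\phi\|_{H^2(Q)}.
\]
Let $\chi\in C_c^\infty(Q)$ equal one on $Q\setminus\Sigma$ and vanish within distance $C_1h$ of $\partial Q$, with $|\nabla^i\chi|\leq Ch^{-i}$ for $i\leq2$. Then $v=\Pi(\chi\phi)$ belongs to $V$. The product rule and \eqref{eq:inverse} give
\[
\|\phi-v\|_1\preceq h^{1/2}\|p\|_0,\qquad\|v\|_2\preceq h^{-1/2}\|p\|_0.
\]
Now
\[
\|p\|_0^2=\B_\star(\ws p,\phi)=\B_\star(\ws p,\phi-v)-\int\ws\bar\err\,L_\star v\,dx+\B_\star(\ws\err,v).
\]
The first two terms are $\preceq h^{1/2}\epsilon\|p\|_0$, because $\|p\|_1\preceq\epsilon$ and $\|\bar\err\|_0\leq h\epsilon$. By \eqref{eq:noise}, $|\EE(\rs)[v]|\preceq h\epsilon\|v\|_2$. So \eqref{eq:linear} bounds the third term by $h^c\epsilon\|p\|_0$. This proves $\|p\|_0\leq h^c\epsilon$, and hence $\|\err\|_0\leq h^c\epsilon$.

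\subsection{The principal part}

Take $v=I_{1/a}p$, so that $\|v\|_1\preceq\epsilon$. Proposition~\ref{prop:super} and the bound on $\|p\|_0$ give $\|a\nabla v-\nabla p\|_0\leq h^c\epsilon$. Therefore
\begin{align*}
\B_\star(\ws\err,v)&=\kappa_W\int\nabla\err\cdot a\nabla v\,dx+\int\rs\err\,(\kappa_W\nabla\ws\cdot\nabla v+\kappa_{FR}\ws v)\,dx\\
&=\kappa_W\int\nabla\err\cdot\nabla p\,dx+O(h^c\epsilon^2).
\end{align*}
On the other hand, \eqref{eq:noise} and \eqref{eq:cell} give $|\EE(\rs)[v]|\leq C\epsilon\|\nabla p\|_0+h^c\epsilon^2$. Using \eqref{eq:linear} and $\|\nabla\bar\err\|_0\leq\epsilon$, we obtain $\|\nabla p\|_0^2\leq C\epsilon\|\nabla p\|_0+\epsilon^2$. Thus $\|p\|_1\leq C\epsilon$.

\section{Lower bound and asymptotic normality}\label{app:optimal}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We follow the standard reduction to testing in \cite[Chapter~2]{Tsybakov}. By \eqref{eq:lik}, the compensator identity and $\log x\leq x-1$, the Kullback-Leibler divergence between the laws with backgrounds $\rho_1+F$ and $\rho_1$ is at most
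\[
\E\int_0^T\int\frac{F^2}{\rho_1+B_t}\,dx\,dt\leq CT\|F\|_0^2.
\]
Let $h=T^{-1/(2s+d)}$, and let $\psi_1,\ldots,\psi_J$, with $J\asymp h^{-d}$, be translates of $\psi(\cdot/h)$ having disjoint supports in $O$, where $0\neq\psi\in C_c^\infty$. By the Varshamov-Gilbert lemma, there are more than $2^{J/8}$ strings $\omega\in\{0,1\}^J$, including zero, at mutual Hamming distance at least $J/8$.

Put $F_\omega=\theta h^s\sum_k\omega_k\psi_k$. Interpolation between integer orders gives $\|F_\omega\|_s\leq C\theta$, so $\rho_1+F_\omega\in\K$ for small $\theta$. The difference $F$ of two such functions satisfies $\|F\|_0\leq C\theta h^s$ and $\|F\|_1\geq c\theta h^{s-1}$. From $\|F\|_1^\beta\leq\|F\|_0^{\beta-1}\|F\|_\beta$ we get $\|F\|_\beta\geq c\theta h^{s-\beta}$. The divergences are at most $C\theta^2J$. For small $\theta$, Fano's inequality in the form of \cite[Theorem~2.5]{Tsybakov} completes the proof.
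\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
We construct a deterministic $v\in V$ for which $L_\star v$ is close to $\psi/\ws$, and test the equilibrium equation with it.

For all $t,y>0$, the function $\rs+y^{-1}K_{t,y}*\rs$ belongs to $\U$. By \eqref{eq:laplace} and \eqref{eq:multiplier}, $\ws$ agrees on $Q^+$ with a function of $H^l$ norm $\preceq1$. By \eqref{eq:moser}, so do $1/\ws$ and $1/\rs$. Hence $\psi/a$ and $\nabla\log\rs$ agree on $Q^+$ with functions of $H^\mu$ norm $\preceq1$.

If $j=0$, put $\phi=\psi/(\kappa_{FR}a)$. If $j=1$, let $\phi\in H_0^1(Q)$ solve $L_\star\phi=\psi/\ws$. We claim that
\begin{align}\label{eq:dual}
\|\zeta\phi\|_{\mu+2j}\preceq1,\qquad\|L_\star(\zeta\phi)-\psi/\ws\|_0\leq1/T.
\end{align}
For $j=0$ this is clear, since $\zeta=1$ on the support of $\psi$ for large $T$. Let $j=1$, so that $\|\phi\|_1\preceq1$ and
\[
\kappa_W\Delta\phi=\kappa_{FR}\phi-\kappa_W\nabla\log\rs\cdot\nabla\phi-\psi/a.
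\]
Functions in $H^\mu$ multiply $H^t$ for $0\leq t\leq\mu$. For such $t$, and cutoffs $\chi,\chi'\in C_c^\infty(Q)$ with bounded derivatives and $\chi'=1$ near the support of $\chi$, the equation gives $\|\chi\phi\|_{t+2}\preceq1+\|\chi'\phi\|_{t+1}$. Finitely many iterations prove the first bound in \eqref{eq:dual}.

For the second we use Agmon's exponential weight \cite{Agmon}. Fix $\theta>0$ with $\kappa_W\theta^2<\kappa_{FR}$ and put $\Phi=e^{\theta|x|}\phi$. Testing with $e^{\theta|x|}\Phi$ gives
\[
\int_Q\rs\big(\kappa_W|\nabla\Phi|^2+(\kappa_{FR}-\kappa_W\theta^2)\Phi^2\big)\,dx=\int e^{\theta|x|}\Phi\,\psi/\ws\,dx.
\]
Thus $\|\Phi\|_1\preceq1$. The function $L_\star(\zeta\phi)-\psi/\ws$ involves only $\phi$ and $\nabla\phi$ outside $Q_{R-2}$, so its $L^2$ norm is $\preceq e^{-\theta R}$. Since $R/\log T\to\infty$, this proves \eqref{eq:dual}.

Let $v=\Pi(\zeta\phi)$ and $\err=\hat\rho_T-\rs$. By \eqref{eq:inverse},
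\[
\|v\|_{\mu+2j}\preceq1,\qquad\|v-\zeta\phi\|_j\preceq h^{\mu+j},\qquad\|v-\zeta\phi\|_{2j}\preceq h^\mu.
\]
With probability tending to one, \eqref{eq:Z} and \eqref{eq:equil} hold and $\|\err\|_t\preceq h^{s-t}$ for $j\leq t\leq\beta$. On this event,
\begin{align*}
\Big|\int\psi\err\,dx-\B_\star(\ws\err,v)\Big|&\preceq T^{-1}+\|\err\|_j\|v-\zeta\phi\|_j\preceq T^{-1}+h^{s+\mu},\\
\big|\B_\star(\ws\err,v)-\B_{\hat\rho_T}(w_{\hat\rho_T}\err,v)\big|&=\Big|\int\err\big((\ws-w_{\hat\rho_T})L_\star v-w_{\hat\rho_T}L_\err v\big)dx\Big|\preceq h^{2s-2},\\
\big|\EE(\hat\rho_T)[v]-\EE(\rs)[v]\big|&\preceq T^{-1/2}h^{s-\mu-1}.
\end{align*}
The second line uses $\|v\|_{W^{2j,\infty}}\preceq1$. The third uses \eqref{eq:lip2} and $\vartheta_T=O(T^{-1/2})$. Since $T^{-1/2}=h^{s+d/2}$ and $s>d/2+2$, all three bounds are $\preceq h^cT^{-1/2}$. By \eqref{eq:equil},
\[
\sqrt T\int\psi\err\,dx=\frac1{\sqrt T}\int\frac{L_\star v}{\ls}\,d\tilde\eta+o_\PP(1).
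\]
Replacing $L_\star v$ by $\psi/w^\circ$ changes the right-hand side by a centered variable of variance $\int\ws(L_\star v-\psi/w^\circ)^2$. This tends to zero, because $\|L_\star v-\psi/\ws\|_0\leq h^c$ and $\ws\to w^\circ$ locally uniformly.

The resulting martingale has jumps of size $O(T^{-1/2})$. Its predictable variation at time $T$ is
\[
\int\Big(\frac\psi{w^\circ}\Big)^2\Big(\ws+\int_0^\infty e^{-y\rs}D_y\,dy\Big)dx,
\]
which converges in probability to $\int\psi^2/w^\circ$ by \eqref{eq:D}. The martingale central limit theorem \cite{Rebolledo} concludes the proof.
\end{proof}

\section{Gaussian mixtures}\label{app:gauss}

We prove the two parts of Proposition~\ref{prop:gauss} in turn.

\subsection{Tangent approximation}

Let $d\geq2$ and place all centers on the first coordinate axis. As a function of the second coordinate $x^{(2)}$, every tangent direction is an affine function times a centered Gaussian of variance $\sigma^2$. It is therefore orthogonal in $L^2$ to $\big((x^{(2)})^2-\sigma^2/2\big)\chi_\sigma(x;0)$. This holds for every $k$, so \eqref{eq:tangent} fails.

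Let $d=1$ and suppose that \eqref{eq:tangent} fails. Along a subsequence there are $\rho_k\in\M_k^G\cap\K_G$, $\phi_k\in\mathbb B_r$ and unit vectors $F_k\in H^{-\beta}$ that annihilate $T_{\rho_k}\M_k^G$ and satisfy $\langle F_k,\phi_k\rangle\geq c$. We may assume that $F_k$ converges weakly to some $F$ and that $\phi_k$ converges in $H^\beta$. Then $F\neq0$.

The entire functions $m\mapsto\langle F_k,\chi_\sigma(\cdot;m)\rangle$ are locally uniformly bounded, so they converge locally uniformly to $m\mapsto\langle F,\chi_\sigma(\cdot;m)\rangle$. Each vanishes at the $k$ centers of $\rho_k$. These lie in a fixed interval, because a Gaussian convolution determines its mixing measure. By Hurwitz's theorem, the limit vanishes identically. Taking Fourier transforms gives $F=0$, a contradiction.

\subsection{The Fisher-Rao case}

For $\kappa_W=0$, formula \eqref{eq:A} says that $\langle\A(\rho),v\rangle$ is $\kappa_{FR}$ times the derivative of $\mathcal G_T$ at $\rho$ in the direction $v$. We combine this with Wald's consistency argument.

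Maximize $\mathcal G_T$ over mixtures of $k_T$ components with nonnegative weights. The weights stay bounded along a maximizing sequence, since the first term grows at most linearly in them and $\|\rho\|_0^2$ at least quadratically. Deleting components whose centers escape to infinity changes the first term by $o(1)$ and does not increase $\|\rho\|_0$. So the maximum is attained. It is positive, because $b_1=0$ makes $\mathcal G_T(\theta\chi_\sigma(\cdot;x_1))>0$ for small $\theta>0$. After zero weights are dropped and equal centers merged, a maximizer $\hat\rho$ is a critical point on some $\M_k^G$ with $1\leq k\leq k_T$, hence an equilibrium.

Let $\hat\xi$ be its mixing measure. The equation for the weight at a center $m_i$ gives
\[
\int\hat\rho\,\chi_\sigma(\cdot;m_i)\,dx\leq\frac1T\sum_q\chi_\sigma(x_q;m_i).
\]
The left-hand side is at least $c\,\hat\xi(I)$, where $I$ is the unit lattice cube containing $m_i$. For every such cube we therefore have
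\[
\E[\hat\xi(I)]\leq C\int\bar\lambda(x)\sup_{m\in I}\chi_\sigma(x;m)\,dx,
\]
with the convention $\hat\xi=0$ when $N=0$. These bounds are summable in $I$ and do not depend on $T$. Hence, with probability arbitrarily close to one, $\hat\xi$ lies in a fixed weakly compact set of finite measures. Then $\hat\rho$ lies in its image $\mathcal C$ under Gaussian convolution, which is $d_\K$-compact.

Fix $\rho\in\mathcal C$, and put $\err=\rho-\rs$ and $\rho_\theta=\rs+\theta\err$. Then
\begin{align*}
\mathcal G_T(\rho)-\mathcal G_T(\rs)={}&\frac1T\int\Big(\int_0^1\frac{\rho_\theta\,d\theta}{\rho_\theta+B_t}\Big)\err\,d\tilde\eta\\
&-\frac1T\int_0^T\int\err^2\int_0^1\frac{\theta\rho_\theta}{\rho_\theta+B_t}\,d\theta\,dx\,dt.
\end{align*}
The first term is centered with variance $O(1/T)$. In the second, $\rho_\theta/(\rho_\theta+B_t)\geq(1-\theta)\rs/\ls$. By \eqref{eq:D}, the bounded function $T^{-1}\int_0^T(\rs/\ls)\,dt-a$ tends to zero in mean on compact sets. Since $a\geq\rs/\bar\lambda$,
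\begin{align}\label{eq:wald}
\mathcal G_T(\rho)-\mathcal G_T(\rs)\leq-\frac16\int(\rho-\rs)^2\frac{\rs}{\bar\lambda}\,dx+o_\PP(1).
\end{align}
Moreover,
\[
|\mathcal G_T(\rho)-\mathcal G_T(\rho')|\leq\big(N/T+\|\rho+\rho'\|_{L^1}\big)\|\rho-\rho'\|_\infty,
\]
and $N/T=O_\PP(1)$. This makes \eqref{eq:wald} uniform over $\mathcal C$. It also gives $\mathcal G_T(\hat\rho)\geq\mathcal G_T(\rs)-o_\PP(1)$, because finite mixtures approximate $\rs$ and $k_T\to\infty$. So, on $\{\hat\rho\in\mathcal C\}$, the integral in \eqref{eq:wald} evaluated at $\hat\rho$ tends to zero in probability. That integral is continuous on the compact set $\mathcal C$ and vanishes only at $\rs$. Hence $d_\K(\hat\rho,\rs)\to0$ in probability.

\end{document}
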